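\documentclass[11pt]{article}
\usepackage{times}
\usepackage[height=8.4in,width=5.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{{\bf R}}
\newcommand{\C}{{\bf C}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\Q}{{\bf Q}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}\Large\textbf{Irrational Odds in Noncommutative Multiplication Games}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{The game}

You and a dealer each write down a positive rational number, and you win if the leading digit of the product is less than 4. By randomizing well you can guarantee a chance as close as you please to $\log_{10}4$, and the dealer can keep you from doing noticeably better. Can either of you guarantee that number exactly?

At the next table the moves are the rotations and reflections of a circle, and each move has been painted one of nine colors. You choose one, the dealer chooses one, and the color of the composition is the outcome. Each of you is handed an infinite list of moves with a probability printed beside every entry. A sign promises that if you draw from your list, color $i$ will come up with exactly the Benford probability $\log_{10}(1+1/i)$, whatever the dealer does. It makes the same promise to the dealer. Should you believe the sign?

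At the first table neither player can reach the target. If the second table had only rotations, its sign would be false however the moves were painted. With the reflections included, the sign can be true.

\section*{Applying game theory}

Let $S$ be a semigroup and $W\subset S$ a \emph{winning set}. You choose $x$, the dealer independently chooses $y$, and you win if $xy\in W$. A \emph{discrete strategy} is a probability distribution carried by countably many moves. The game has \emph{value} $v$ if, for every $\delta>0$, you can guarantee a winning chance of at least $v-\delta$ and the dealer can hold it to $v+\delta$. A strategy that guarantees $v$ itself is \emph{optimal}.

The leading digit game is due to B.~Ravikumar, and Morrison \cite{Mo} extended it to compact groups. There, for measurable $W$, Haar measure $\lambda$ is optimal for both players and the value is $\lambda(W)$. Morrison asked which properties of the operation matter, commutativity among them. He also left open whether the leading digit game on the rationals has an optimal strategy. (For terminating decimals he reports a proof by K.~Ross that it does not.) Capraro and Morrison \cite{CM} obtained optimal strategies on amenable semigroups by allowing measures that are only finitely additive. We keep countable additivity and ask which odds discrete strategies can guarantee exactly.

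If both players have optimal strategies of finite support, the value is that of a finite matrix of 0's and 1's, and so it is rational. On $\Z$ infinite support does not help. The reason is a theorem of Szeg\H{o} and Helson: a finitely valued sequence whose spectrum is not the whole circle is periodic \cite{He,BSW}. See \cite{KL} for its use in tiling and \cite{LR} for a partial extension to $\Z^d$. In noncommutative groups, the related problem of making finitely many translates add up to a constant is studied in \cite{CGP}, and a basic tool of the abelian theory, the dilation lemma, is known to fail \cite{GGRT}.

Say that a group $G$ \emph{realizes} a probability vector $(v_1,\dots,v_r)$ if there are a partition $G=W_1\cup\dots\cup W_r$ and discrete strategies $p,q$ such that
\begin{equation}\label{realize}
p\{x: xg\in W_i\}=v_i=q\{y: gy\in W_i\}\qquad\text{for all $g\in G$ and all $i$.}
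\end{equation}
Either player alone then controls the distribution of the outcome, as in the jointly controlled lotteries of \cite{AM}. In particular the game with winning set $W_i$ has value $v_i$, and $p$ and $q$ are optimal. We say that $G$ has \emph{arbitrary odds} if it realizes every finite probability vector. The partition is constructed to suit the vector; it is not given in advance.

Our main results are three constructions. The following groups have arbitrary odds:
\begin{itemize}
\item every group with a quotient that contains a certain countable dihedral group $D$, including $GL_2(\R)$ and the nonabelian free groups (Theorem 1);
\item every compact group whose identity component is not central, with measurable sets $W_i$ (Theorem 2);
\item a finitely generated group with an abelian subgroup of finite index (Theorem 4).
\end{itemize}
For contrast we include a proof that commutativity forces rational odds (Theorem 3). It shows that the condition in Theorem 2 is necessary as well as sufficient for compact Lie groups and for compact connected groups, and it settles the question at the first table.

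\section*{From functions to winning sets}

We write convolution on a group $H$ as multiplication, and $\|\cdot\|$ is the norm of $\ell^1(H)$, with $H$ regarded as discrete. For $a\in\ell^1(H)$ and a bounded function $F$,
\[ (aF)(x)=\sum_g a(g)F(g^{-1}x),\qquad (Fa)(x)=\sum_g F(xg^{-1})a(g). \]
Call $H$ \emph{flexible} if there are probability vectors $a,b\in\ell^1(H)$ and a constant $B$ such that, for every real $v$, some $F_v:H\to\Z$ satisfies
\[ |F_v-v|\le B,\qquad aF_v=v=F_vb. \]
Three observations reduce our task to finding flexible groups.

First, positivity of $a$ and $b$ can be arranged afterwards. Let $\eps$ be the uniform distribution on a finite subgroup $P$, and let $\eta$ be real with $\|\eta\|<1/|P|$. Put $c=\sum_{k\ge0}(|P|\,|\eta|)^k$, where $|\eta|$ is the pointwise absolute value. Then
\begin{equation}\label{positive}
c(\eps+\eta)\ \ge\ \frac{c}{|P|}-c|\eta|,
\end{equation}
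and the right side is a point mass of size $1/|P|$ at the identity. So $c(\eps+\eta)$ can be normalized to a probability vector, and it annihilates from the left whatever $\eps+\eta$ does. On the right we use $(\eps+\eta)c$.

Second, integer values can be turned into sets. Suppose that $H$ is flexible and that $G\to H$, $x\mapsto\bar x$, is a surjective homomorphism with kernel of finite order $n$. Then $G$ realizes every probability vector whose nonzero entries are at least $2B/n$. To see this, discard the zero entries and put
\[ f_0=0,\qquad f_i=F_{n(v_1+\dots+v_i)}\quad(0<i<r),\qquad f_r=n. \]
These functions increase with $i$. In the fiber over $h\in H$, assign $f_i(h)-f_{i-1}(h)$ elements to $W_i$. The strategies $p(x)=a(\bar x^{-1})/n$ and $q(y)=b(\bar y^{-1})/n$ satisfy (\ref{realize}).

Third, a group realizes whatever one of its quotients realizes: pull back the partition and lift the moves in any way.

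\section*{Solving the game on a torus with symmetries}

Let $T=\R^d/\Z^d$ with $d\ge1$. Let $P$ be a finite group acting on $T$ by continuous automorphisms and fixing no nonzero vector of $\R^d$. We show that $H=T\rtimes P$ is flexible. The example to keep in mind is $O(2)$, where $d=1$ and $P=\{\pm1\}$.

The plan is to round $v$ to an integer one scale at a time. Each rounding error is copied, magnified, into a part of the function that averaging over $P$ cannot see. A small correction to the strategy reads the copy and cancels the error.

\paragraph{Levels.}
Fix a prime $\ell$ not dividing $|P|$ and put $N=\ell^d$. Let $A_k=\{t\in T:\ell^kt=0\}$, let $\Pi_k$ be the uniform distribution on $A_k$, and put $Q_k=\Pi_{k-1}-\Pi_k$. The $Q_k$ are mutually orthogonal central idempotents of $\ell^1(H)$.

Expand the coordinates of $t\in T$ in base $\ell$, using the terminating expansion when there is a choice. Encode the $d$ digits in place $k$ as a single digit $\delta_k\in\{0,\dots,N-1\}$, and regard $\delta_k$ as a function on $H$. Multiplication by $\Pi_k$ averages over $\delta_1,\dots,\delta_k$. A bounded Borel function $\phi$ has \emph{level} $k$ if $Q_k\phi=\phi$. This means that it is independent of the earlier digits and has mean zero in $\delta_k$.

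\paragraph{Rounding.}
We round by adding a uniformly distributed offset and taking the integer part, the device known in signal processing as dither. Let $K$ be an infinite set of positive integers and $\nu(k)=|K\cap[1,k]|$. Suppose that
\[ \phi=v+\sum_{k\notin K}\phi_k \]
converges uniformly, where $\phi_k$ has level $k$ and values in $N^{-\nu(k)}\Z$. For $k\ge0$ put
\[ Y_k=v+\sum_{j>k,\ j\notin K}\phi_j+\sum_{j>k,\ j\in K}\delta_jN^{-\nu(j)},
\qquad G_k=N^{-\nu(k)}\lfloor N^{\nu(k)}Y_k\rfloor . \]
Then $G_0$ is integer valued and $G_k\to v$ uniformly. If $k\notin K$, the assumption on the values of $\phi_k$ gives $G_{k-1}-G_k=\phi_k$. If $k\in K$, then $y=N^{\nu(k)-1}Y_k$ is independent of $\delta_1,\dots,\delta_k$, and
\[ G_{k-1}=N^{1-\nu(k)}\lfloor y+\delta_k/N\rfloor . \]
By Hermite's identity $\sum_{i=0}^{N-1}\lfloor y+i/N\rfloor=\lfloor Ny\rfloor$, the mean of $G_{k-1}$ over $\delta_k$ is $G_k$. Setting $\psi_k=G_{k-1}-G_k$ for $k\in K$ and telescoping, we obtain the following.

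\begin{lemma}\label{round}
For $\phi$ as above there are functions $\psi_k$ $(k\in K)$ of level $k$, with values in $N^{-\nu(k)}\Z$ and $|\psi_k|\le N^{1-\nu(k)}$, such that $\phi+\sum_{k\in K}\psi_k$ is integer valued.
\end{lemma}

\paragraph{Hiding and reading.}
Let $\eps$ be uniform on $P$ and let $\sigma=1-\eps$. We need elements $u,u'$ of $Q_1\Q[A_1\rtimes P]$ with
\[ u=\eps u\sigma,\qquad u'=\sigma u'\eps,\qquad uu'=Q_1\eps . \]
This is where noncommutativity enters. Since $\sum_{g\in P}g\cdot t=0$ on $T$ and $\ell\nmid|P|$, no nontrivial character of $A_1$ is fixed by $P$. Choose $x\in Q_1\Q[A_1]$ whose Fourier transform $\hat x$ is injective on the nontrivial characters; we need only avoid finitely many proper subspaces. Put $x^*(t)=x(-t)$. Then
\[ \eps x\sigma x^*\eps=\eps xx^*\eps-(\eps x\eps)(\eps x^*\eps)=V\eps, \]
where $V\in Q_1\Q[A_1]$ is $P$-invariant and $\hat V(\theta)$ is the variance of $\hat x$ on the $P$-orbit of $\theta$. This variance is positive for nontrivial $\theta$, so $V$ is invertible in $Q_1\Q[A_1]$. Take $u=\eps x\sigma$ and $u'=\sigma x^*\eps V^{-1}$.

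Multiplication by $\ell^{k-1}$ identifies $A_k/A_{k-1}$ with $A_1$. Transport $u,u'$ through this identification, spreading mass uniformly over the cosets of $A_{k-1}$. We get $u_k,u_k'\in Q_k\ell^1(H)$, with the same norms as $u,u'$, such that
\[ u_k=\eps u_k\sigma,\qquad u_k'=\sigma u_k'\eps,\qquad u_ku_k'=Q_k\eps . \]
Let $R$ be a common denominator for the coefficients of $\eps,u,u'$. On functions of level $k$, multiplication on either side by $R\eps$, $R\sigma$, $Ru_k$ or $Ru_k'$ is an integer combination of translations.

\paragraph{The strategies.}
Cut the positive integers into consecutive blocks of twelve. In each block give the first three numbers to $K_4$, the next three to $K_3$, the next three to $K_2$, and the last three to $K_1$. Below, $j=j(k)\ge1$ is the number of the block containing $k$. Put
\[ \alpha=\sum_{k\in K_1\cup K_2}\frac{u_k}{c_k},\qquad
\beta=\sum_{k\in K_1\cup K_3}\frac{u_k'}{c_k},\qquad c_k=CN^{j}, \]
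where the positive integer $C$ is so large that $\|\alpha\|,\|\beta\|<1/|P|$. Since $\alpha=\eps\alpha\sigma$ and $\beta=\sigma\beta\eps$, we have
\[ (\eps+\alpha)(\sigma-\alpha)=0=(\sigma-\beta)(\eps+\beta). \]
So for every bounded $h$ with $h=\sigma h\sigma$, the function
\begin{equation}\label{four}
F=v+(\sigma-\alpha)h(\sigma-\beta)=(v+\alpha h\beta)-\alpha h-h\beta+h
\end{equation}
satisfies $(\eps+\alpha)(F-v)=0=(F-v)(\eps+\beta)$.

\paragraph{Four roundings.}
We choose $h$ so that each of the four terms on the right of (\ref{four}) has values in $R^{-6}\Z$. It will be $h^1+h^2+h^3+h^4$, where $h^i=\sum_{k\in K_i}h_k$ and $h_k=\sigma h_k\sigma$ has level $k$. By orthogonality of the levels,
\[ \alpha h\beta=\alpha h^1\beta,\qquad \alpha h=\alpha(h^1+h^2),\qquad h\beta=(h^1+h^3)\beta . \]
In step $i$ we use Lemma \ref{round} with $K=K_i$. Its outputs $\psi_k$ have values in $N^{-3j}\Z$ and satisfy $|\psi_k|\le N^{3-3j}$. Its inputs lie at levels $k\in K_1\cup\dots\cup K_{i-1}$, where $\nu(k)=3j$, so they are required to have values in $N^{-3j}\Z$.
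\begin{enumerate}
\item Round $\phi=v$, and put $h_k=c_k^2u_k'\psi_ku_k$ for $k\in K_1$. Then $v+\alpha h\beta=\eps(v+\sum\psi_k)\eps$ has values in $R^{-2}\Z$. Also $\alpha h_k=c_k\eps\psi_ku_k$ and $h_k\beta=c_ku_k'\psi_k\eps$. Thus $R^2h_k$, $R^2\alpha h_k$ and $R^2h_k\beta$ have values in $N^{-3j}\Z$.
\item Round $\phi=R^2\alpha h^1$, and put $h_k=R^{-2}c_ku_k'\psi_k\sigma$ for $k\in K_2$. Then $\alpha h=R^{-2}\eps(\phi+\sum\psi_k)\sigma$ has values in $R^{-4}\Z$.
\item Round $\phi=R^2h^1\beta$, and put $h_k=R^{-2}c_k\sigma\psi_ku_k$ for $k\in K_3$. Then $h\beta=R^{-2}\sigma(\phi+\sum\psi_k)\eps$ has values in $R^{-4}\Z$.
\item Every $R^4h_k$ defined so far has values in $N^{-3j}\Z$. Round $\phi=R^4(h^1+h^2+h^3)$, and put $h_k=R^{-4}\sigma\psi_k\sigma$ for $k\in K_4$. Then $h=R^{-4}\sigma(\phi+\sum\psi_k)\sigma$ has values in $R^{-6}\Z$.
\end{enumerate}
In every step $\sup|h_k|=O(N^{-j})$, with a constant independent of $v$. So all the series converge uniformly and $F-v$ is bounded independently of $v$. The functions $R^6F$, together with (\ref{positive}), show that $H$ is flexible with Borel $F_v$.

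Multiplication by $\ell^k$ on $T$ extends to a surjection $H\to H$ that fixes $P$ and has kernel of order $N^k$. Take $k$ large and apply our second observation, ordering each fiber by its first $k$ digits. We have proved the following.

\begin{lemma}\label{torus}
The group $T\rtimes P$ realizes every finite probability vector, with Borel sets $W_i$ and with strategies carried by the countable subgroup $(\bigcup_kA_k)\rtimes P$.
\end{lemma}

For $O(2)$ this is the promise on the sign.

\section*{Larger groups}

Take $H=O(2)$ and $\ell=3$. The strategies are carried by the group $D$ generated by one reflection and all rotations whose order is a power of 3. Restricting the partition shows that $D$ itself has arbitrary odds. We now pass from $D$ to any group containing it. Because the two players act on opposite sides, this has to be done one double coset at a time.

For a 3-adic integer $c\equiv1\pmod 3$, let $\tau_c$ be the automorphism of $D$ that multiplies rotations by $c$ and fixes $P$. It preserves each coset of $A_{k-1}$ in $A_k$, so it fixes every $u_k$ and $u_k'$. It also commutes with convolution, with absolute values, and with multiplication by $3^k$. Therefore it preserves the strategies $p$ and $q$.

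Let $\chi(x)$ be the index of the set $W_i$ containing $x$, and suppose $D\subset G$. Call $(g,c)$ \emph{good} if
\[ xg=gy\ \text{ with } x,y\in D\qquad\text{implies}\qquad x=\tau_c(y). \]
For a good pair, the rule
\begin{equation}\label{color}
xgy\ \longmapsto\ \chi(x\,\tau_c(y))
\end{equation}
is a well-defined coloring of $DgD$. It satisfies (\ref{realize}) there, since $\tau_c$ preserves $q$.

Every double coset has a good pair. Indeed, $\theta(y)=gyg^{-1}$ is an isomorphism from $D\cap g^{-1}Dg$ onto another subgroup of $D$. It maps rotations onto rotations, because these are the elements of odd order. On them it is multiplication by a 3-adic unit $c$. Multiplying $g$ on the left by a reflection changes $c$ to $-c$, so we may assume $c\equiv1\pmod3$. If the domain of $\theta$ contains a reflection $y_0$, then $\theta(y_0)$ and $\tau_c(y_0)$ are reflections. They are conjugate by a rotation, since rotations have square roots. Multiplying $g$ on the left by that rotation makes $\theta=\tau_c$ on the whole domain.

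\begin{theorem}
If some quotient of $G$ contains a subgroup isomorphic to $D$, then $G$ has arbitrary odds.
\end{theorem}

This covers the noncommutative matrix and isometry groups listed in \cite{Mo}: for $n\ge2$, the groups $GL_n(\R)$ and $GL_n(\C)$ and the isometries of $\R^n$. It covers the nonabelian free groups and the nonelementary hyperbolic groups, since each countable group embeds in a quotient of any one of them \cite{HNN,Ol}. It also comes very close to the first table. That game is played on the positive rationals modulo powers of 10, a free abelian group of infinite rank. Its semidirect product with the inversion $x\mapsto1/x$, an extension of index two, maps onto $D$.

\paragraph{Measurable sets.}
In a compact group we also want the $W_i$ to be $\lambda$-measurable. Suppose first that $G$ is a compact Lie group with a closed subgroup $SO(3)$, and let $O\subset SO(3)$ be a copy of $O(2)$. For ordinary integers $c\equiv1\pmod3$, the formula for $\tau_c$ defines an endomorphism of $O$. So we can define good pairs and the coloring (\ref{color}) with $O$ in place of $D$.

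The argument above again produces a good pair in $OgO$, provided $\theta$ maps rotations onto rotations. (An automorphism of a closed subgroup of the circle is multiplication by an integer, which can be taken prime to 3.) The proviso can fail only if $gzg^{-1}$ or $g^{-1}zg$ is a reflection of $O$, where $z$ is the half turn. The set $E$ of such $g$ is closed and is a union of double cosets. It has measure zero, because the conjugacy class of $z$ is a homogeneous manifold of dimension at least two, while the reflections form a circle. Color $E$ by the proof of Theorem 1.

Off $E$ we make the choices measurably. The good pairs form a Borel set, since for each $c$ the bad $g$ form the projection of a $\sigma$-compact set. The Jankov--von Neumann theorem says that an analytic subset of a product of two Polish spaces has a universally measurable selection over its projection \cite[18.1, 21.10]{Ke}. Use it to select a good pair over each point of the compact metrizable space $O\backslash G/O$ outside the image of $E$. The color that (\ref{color}) gives to $g'\in OgO$ is a Borel function of $(g',g,c)$, because its finitely many level sets are analytic and partition a Borel set. The resulting coloring of $G$ is therefore $\lambda$-measurable.

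Now let $G$ be any compact group whose identity component $G_0$ is not central. By the Peter--Weyl theorem it has a Lie quotient with the same property, so assume that $G$ is a Lie group. There are two cases.

If $G_0$ is not abelian, divide by its center. The new identity component is a nontrivial compact connected Lie group with trivial center. Such a group contains $SO(3)$, as its principal three-dimensional subgroup \cite{Ko}, and the preceding argument applies.

If $G_0$ is a torus $T$, let $P=G/T$. Divide by the identity component of the subgroup of $T$ fixed by $P$. A nontrivial torus remains, and $P$ fixes no nonzero vector of its Lie algebra. The class of the extension in $H^2(P,T)$ is killed by $|P|$, so after dividing by the $|P|$-torsion of $T$ the extension splits. Then Lemma \ref{torus} applies.

Measurable sets pull back to measurable sets, and integrating (\ref{realize}) gives $\lambda(W_i)=v_i$. We have proved the following.

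\begin{theorem}
Let $G$ be a compact group whose identity component is not central. For every probability vector $(v_1,\dots,v_r)$ there are a partition of $G$ into $\lambda$-measurable sets with $\lambda(W_i)=v_i$ and discrete strategies $p,q$ satisfying \emph{(\ref{realize})}.
\end{theorem}

\section*{The commutative game}

We next show that nothing of this kind happens in an abelian group $A$. The claim is:
\begin{equation}\label{rational}
\text{if $f:A\to\Z$ is bounded, $a\in\ell^1(A)$ has sum 1, and $af=v$, then $v\in\Q$.}
\end{equation}
For $A=\Z$ this follows from the Szeg\H{o}--Helson theorem. In general we combine the classical idea of finding small integer polynomials, which goes back to Hilbert and Fekete, with a theorem of Kari and Szabados \cite[Corollary 12]{KS}. It states that a bounded function $\Z^d\to\Z$ annihilated by a nonzero Laurent polynomial is annihilated by a product $(1-x_1)\cdots(1-x_k)$, where the $x_i$ are nonidentity elements of $\Z^d$, written multiplicatively.

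Say that a bounded function $u$ on $\Z^d$ has a \emph{gap} if $\theta u=0$ for some real, rapidly decreasing $\theta$ with $\hat\theta=1$ near the trivial character. By pulling back we may assume that $A$ is free abelian. Write $a=a'+a''$, where $a'$ has sum 1 and finite support in a subgroup $\Z^d$, and $\|a''\|<1/2$. There is $\psi\in\ell^1(\Z^d)$ with $\hat\psi=1$ near the trivial character and $\|\psi(a'-1)\|<1/2$ \cite[2.6.3]{Ru}. So $\tilde a=1+\psi(a'-1)+a''$ is invertible. If $\hat\theta$ is supported where $\hat\psi=1$, then $\theta\tilde a=\theta a$, and hence $\theta(f-v)=0$. Thus $u=f-v$, restricted to $\Z^d$, has a gap.

We prove by induction on $d$ that if $f$ is bounded and integer valued and $u=f-v$ has a gap, then some integer Laurent polynomial with nonzero sum annihilates $u$. This gives (\ref{rational}). For $d=0$ a gap means that $u=0$.

Let $d\ge1$ and $\xi=1-\theta$, so that $\xi u=u$. There is $\zeta\in(0,1/2)$ such that $\hat\xi$ vanishes on a proportion at least $2\zeta$ of the characters of $(\Z/n'\Z)^d$ for all large $n'$. Choose $\delta>0$ and a positive integer $K$ with
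\[ (1-2\zeta)(1+\delta)^d\le1-\zeta,\qquad (K+d)(1-\zeta)<K, \]
and put $n'=\lfloor(1+\delta)n\rfloor$. Consider the $n^{Kn^d}$ integer polynomials $b$ with exponents in $[0,n)^d$ and coefficients in $[0,n^K)$. The images of $b\xi$ in $\ell^1((\Z/n'\Z)^d)$ have norm at most $n^{K+d}\|\xi\|$ and lie in a real subspace of dimension at most $(1-\zeta)n^d$. For fixed $\eta>0$ they can be covered by $(Cn^{K+d})^{(1-\zeta)n^d}$ sets of diameter $\eta$, with $C$ independent of $n$. For large $n$ two polynomials land in the same set. Let $b\ne0$ now denote their difference.

By rapid decrease, all but $o(1)$ of the norm of $b\xi$ lies in one cube of side $n'$. Hence $\|b\xi\|\le\eta+o(1)$. For small $\eta$ and large $n$ we get $|bu|=|b\xi u|<1/2$. The values of $bu$ differ by integers, so $bu$ is constant, and $(1-x)b$ annihilates $f$ for every $x\in\Z^d$.

By the theorem of Kari and Szabados there is now a relation
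\[ c\,(1-x_1)\cdots(1-x_k)\,u=0 \]
in which $c$ is an integer Laurent polynomial with nonzero sum. Take one with $k$ least. If $k\ge1$, write $x_k=x^s$ with $x$ primitive and $s\ge1$. The function
\[ (1+x+\dots+x^{s-1})\,c\,(1-x_1)\cdots(1-x_{k-1})\,u \]
is invariant under $x$, so it descends to $\Z^{d-1}$. There it has a gap and differs by a constant from a bounded integer-valued function. The induction hypothesis gives a relation with $k-1$ factors. So $k=0$, and (\ref{rational}) is proved.

\paragraph{Back to games.}
Let $S$ be a commutative semigroup. Suppose that the game has value $v$ in discrete strategies and that you have an optimal one, playing $x_i$ with probability $p_i$. (Pad a finite list with moves of probability zero.) Your surplus
\[ \phi(y)=\sum_ip_i1_W(x_iy)-v \]
is nonnegative. If $q$ holds you to $v+\delta$, then $\sum_sq(s)\phi(ys)\le\delta$ for every $y$. Summing over finitely many $y$, we find $s_n$ with $\phi(ys_n)\le1/n$ for all $y=x_1^{j_1}\cdots x_n^{j_n}$ with $1\le j_i\le2n$. Along a subsequence the limits
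\[ f(k)=\lim_n1_W\big(s_nx_1^{n+k_1}\cdots x_n^{n+k_n}\big) \]
exist for all finitely supported integer sequences $k$. By dominated convergence $\sum_ip_if(k+e_i)=v$, where the $e_i$ are the unit vectors. So $v$ is rational by (\ref{rational}). If it is the dealer who has an optimal strategy, use the complement of $W$.

Finally let $G$ be compact with finite commutator subgroup $G'$, and let $p$ be a discrete optimal strategy for a measurable $W$. Your winning chance against $y$ is at least $\lambda(W)$ and has mean $\lambda(W)$, so it equals $\lambda(W)$ almost everywhere. It therefore does so on a whole coset $\Gamma y$, where $\Gamma$ is the countable group generated by $G'$ and the support of $p$. Apply (\ref{rational}) on $\Gamma/G'$ to $f(\gamma G')=|\gamma G'y\cap W|$. The dealer's case is symmetric.

\begin{theorem}
\emph{(a)} Suppose that a game on a commutative semigroup has a value in discrete strategies and that one player has an optimal discrete strategy. Then the value is rational.

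\emph{(b)} Let $W$ be a measurable subset of a compact group with finite commutator subgroup. If one player has an optimal discrete strategy, then $\lambda(W)$ is rational.
\end{theorem}

Since $\log_{10}4$ is irrational, neither player has an optimal strategy at the first table, as Morrison suspected.

A compact Lie group with central identity component has a center of finite index, and so its commutator subgroup is finite by Schur's theorem. Theorems 2 and 3 therefore give a complete alternative for compact groups that are Lie or connected. If the identity component is central, measurable games with discrete optimal strategies have only rational values. Otherwise they have every value in $[0,1]$. In particular, \emph{a compact connected group admits such a game with irrational value if and only if it is not abelian.}

\section*{A filter with many channels}

The proof of Lemma \ref{torus} depended on an infinite chain of finite subgroups. A finite extension of $\Z^d$ has no such chain, and one might expect it to inherit Theorem 3. To show that it need not, we first show that the rigidity of (\ref{rational}) disappears when several integer sequences are filtered together. One fixed summable filter can turn uniformly bounded integer sequences into any constant in $[0,1]$.

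We write sequences as series in $z$. Put
\[ L=300,\qquad n=L^2,\qquad S_j=1+z+\dots+z^{j-1},\qquad \pi=S_L/L, \]
and write $X^\sharp$ for $X(z^L)$. The filter will solve a functional equation of Mahler's type, and the sequences will be built by repeated insertion, like Toeplitz sequences.

\paragraph{The matrix.}
Barker's polynomial $A=1+z+z^2-z^3+z^4$ satisfies
\[ |A(e^{i\theta})|^2=5+2\cos2\theta+2\cos4\theta\ge11/4 . \]
By Wiener's theorem and the spectral radius formula, $A$ is invertible in $\ell^1(\Z)$ and
\begin{equation}\label{barker}
\sum_{k\ge0}(3/2)^k\|A^{-k}\|<\infty .
\end{equation}
For $m>n$, let $e_1,\dots,e_m$ be the unit column vectors, let $e_0=0$, and put $s_j=1+5(j\bmod3)$. Let $M$ be the $m\times m$ matrix whose $j$th column is
\[ \begin{cases}
z^{16}e_m, & j=1,\\
z^{s_j}\big(e_j-(1+z)e_{j-1}+ze_{j-2}\big), & 2\le j\le n,\\
z^{s_j}\big(Ae_j-e_{j-1}\big), & n<j\le m.
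\end{cases} \]
The monomials in any one row of $M$ have coefficients $\pm1$ and distinct exponents in $[1,16]$. The absolute values in each row of $M(1)$ sum to at most 4.

For a row vector $x$, the equations $(xM)_j=y_j$ with $j\ge2$ determine $x_2,\dots,x_m$ successively from $x_1$ and $y$. The solution with $x_1=1$ and $y=0$ is
\[ \omega=(S_1,\dots,S_n,\ S_nA^{-1},\dots,S_nA^{n-m}). \]
At $z=1$, a row killed by the last $m-1$ columns is a multiple of $\omega(1)$. Since $\omega_m(1)\ne0$, the matrix $M(1)$ is invertible.

\paragraph{The filter.}
We look for a row $w\in\ell^1(\Z)^m$ with
\begin{equation}\label{mahler}
w_1=1,\qquad wM=\kappa\,w^\sharp,\qquad \kappa\in S_n\,\ell^1(\Z).
\end{equation}
The first column forces $\kappa=z^{16}w_m$. Let $Jy$ be the solution of the triangular system above with $x_1=0$. The first two conditions of (\ref{mahler}) then say that
\begin{equation}\label{fixed}
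w=\omega+z^{16}w_m\,J(w^\sharp).
\end{equation}
Use the norm $\|x\|_*=\sum_j(3/2)^j\|x_j\|$, which $\sharp$ preserves. The first $n$ coordinates of $x=Jy$ are given by formulas independent of $m$, and for $j>n$
\[ x_j=A^{n-j}x_n+\sum_{i=n+1}^jA^{i-j-1}z^{-s_i}y_i . \]
By (\ref{barker}), both $\|\omega\|_*$ and the norm of $J$ are at most a constant $C$ independent of $m$. On the other hand $\|w_m\|\le(2/3)^m\|w\|_*$. Fix $m$ so large that $4C^2(2/3)^m<1$. The right side of (\ref{fixed}) is then a contraction of the ball of radius $2C$ into itself, and we take $w$ to be its fixed point. The last coordinate of (\ref{fixed}) reads
\[ w_m\big(1-z^{16}(Jw^\sharp)_m\big)=S_nA^{n-m}. \]
Since $\|(Jw^\sharp)_m\|\le2C^2(2/3)^m<1$, it follows that $S_n$ divides $w_m$. This proves (\ref{mahler}).

For the other player put $w'=w(z^{17})^{\mathsf T}$ and $M'=M(z^{17})^{\mathsf T}$, so that $M'w'=\kappa(z^{17})\,w'^{\,\sharp}$. Because 17 is prime to $n$, both $\kappa(z)$ and $\kappa(z^{17})$ turn every sequence of period $n$ into a constant.

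\paragraph{The sequences.}
Call an $m\times m$ matrix $t$ of periodic integer sequences \emph{admissible} if its terms are at most 316 in absolute value and both $wt$ and $tw'$ have period $L$. Let $t$ be admissible, and let $E$ be an integer matrix with entries at most 316 in absolute value. We claim that
\[ \tilde t=Mt^\sharp M'+E\sum_{k\in\Z}z^{Lk} \]
is admissible. The numbers $i+17j$ with $1\le i,j\le16$ are distinct and lie in $[18,288]$. So each term of $Mt^\sharp M'$ is zero or, up to sign, a single term of $t$, and the terms at multiples of $L$ are zero. This gives the bound. Moreover $wMt^\sharp M'=\kappa\,(wt)^\sharp M'$ is constant, since $(wt)^\sharp$ has period $n$. Hence $w\tilde t$ has period $L$, and in the same way so does $\tilde tw'$.

Put $\Phi(X)=M(1)XM(1)^{\mathsf T}$. If $t$ has mean $\bar t$, then $\tilde t$ has mean $(\Phi(\bar t\,)+E)/L$. The map $\Phi$ is invertible, preserves integer matrices, and multiplies the largest absolute entry by at most 16. Given $X$ with entries in $[0,1]$, let $X'$ be the entrywise fractional part of $L\Phi^{-1}(X)$. Then $E=LX-\Phi(X')$ is an integer matrix with entries at most 316 in absolute value. If $\bar t$ is within $\delta$ of $X'$, the mean of $\tilde t$ is within $16\delta/300$ of $X$.

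Starting from $t=0$ and iterating, we see that every such $X$ is a limit of means of admissible matrices. For admissible $t$ we have $\pi wt=w(1)\bar t$ and $\pi tw'=\bar t\,w'(1)$. Let $X$ have the entry $g$ in position $(1,1)$ and zeros elsewhere, and pass to a termwise convergent subsequence. Dominated convergence gives the following.

\begin{lemma}\label{filter}
There are $m$ and $w,w'\in\ell^1(\Z)^m$ with $w_1=w_1'=1$ and the following property. For every $g\in[0,1]$ there are integer sequences $t_{ij}$ $(1\le i,j\le m)$, bounded in absolute value by $316$, with
\[ \pi\sum_iw_it_{ij}=g\,\delta_{j1},\qquad \pi\sum_jt_{ij}w_j'=g\,\delta_{i1}, \]
where $\delta_{ij}$ is the Kronecker delta.
\end{lemma}

\section*{The crystallographic game}

Let $P$ be the group of signed $m\times m$ permutation matrices, and let
\[ H=\Z\times(\Z^m\rtimes P). \]
Write $z$ for the generator of the central factor and $x_1,\dots,x_m$ for the basis of $\Z^m$. We show that $H$ is flexible. As before the rounding error is hidden from $\eps$, the uniform distribution on $P$, but now Lemma \ref{filter} is used to store it.

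The natural representation of $P$ is nontrivial, orthogonal and absolutely irreducible. By Schur orthogonality the elements
\[ \eps_{ij}=\frac m{|P|}\sum_{\rho\in P}\rho_{ij}\,\rho \]
multiply like matrix units, and $\eps\eps_{ij}=\eps_{ij}\eps=0$. Put
\[ \gamma_i=\eps x_1\eps_{1i},\qquad \gamma_j'=4m\,\eps_{j1}x_1\eps,\qquad
\Delta=\sum_i(x_i^2-2+x_i^{-2}). \]
Each of the cases $\rho_{11}=1$ and $\rho_{11}=-1$ occurs for a proportion $1/(2m)$ of $P$. Hence $\gamma_1\gamma_1'=2m\,\eps(x_1^2-1)\eps=\Delta\eps$, and
\begin{equation}\label{rules}
\gamma_i\gamma_j'=\delta_{ij}\Delta\eps,\qquad
\gamma_i\eps_{kl}=\delta_{ik}\gamma_l,\qquad
\eps_{kl}\gamma_j'=\delta_{lj}\gamma_k'.
\end{equation}
Also $\eps\gamma_i=\gamma_i$ and $\gamma_j'\eps=\gamma_j'$, while $\gamma_i\eps$, $\eps\gamma_j'$, $\gamma_i\gamma_j$ and $\gamma_i'\gamma_j'$ all vanish.

Given $v$, let $g(k)$ be the fractional part of $v|k|^2/(8m)$ for $k\in\Z^m$. Since $\Delta|k|^2=8m$, the function
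\[ f=v-\Delta g=\Delta\big\lfloor v|k|^2/(8m)\big\rfloor \]
is integer valued, and $|f-v|\le2m$. On the line $\Z\times\{k\}$ place the sequences $t_{ij}$ that Lemma \ref{filter} provides for $g(k)$, making the same choice whenever the value is the same. Then $f$, $g$ and the $t_{ij}$ are bounded $P$-invariant functions on $\Z\times\Z^m$, with $f$ and $g$ constant along each line. Extended by zero to $H$, they commute with all of $\ell^1(H)$.

Set $U_{ij}=t_{ij}-\delta_{i1}t_{1j}-t_{i1}\delta_{j1}$. Lemma \ref{filter} gives
\begin{equation}\label{cancel}
\pi\sum_iw_iU_{ij}=-\pi t_{1j},\qquad \pi\sum_jU_{ij}w_j'=-\pi t_{i1}.
\end{equation}
Choose a positive integer $K$ so large that $\alpha=K^{-1}\sum_iw_i\gamma_i$ and $\beta=K^{-1}\sum_jw_j'\gamma_j'$ have norm less than $1/|P|$. Define
\[ F=f\eps+K\sum_jt_{1j}\gamma_j+K\sum_it_{i1}\gamma_i'+K^2\sum_{i,j}U_{ij}\eps_{ij}. \]
By (\ref{rules}) and (\ref{cancel}),
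\[ \pi(\eps+\alpha)F=\Big(f+\Delta\pi\sum_iw_it_{i1}\Big)\eps
+K\sum_j\pi\Big(t_{1j}+\sum_iw_iU_{ij}\Big)\gamma_j=(f+\Delta g)\eps . \]
This is the constant function $v/|P|$ on $H$. On the other side,
\[ F(\eps+\beta)\pi=\Big(f+\Delta\pi\sum_jt_{1j}w_j'\Big)\eps
+K\sum_i\pi\Big(t_{i1}+\sum_jU_{ij}w_j'\Big)\gamma_i'=\frac v{|P|}. \]
Both $\pi(\eps+\alpha)$ and $(\eps+\beta)\pi$ have sum 1, so they annihilate $F-v/|P|$. Since $\pi$ is a central probability vector, (\ref{positive}) replaces them by probability vectors. The function $|P|^2F$ is integer valued, and it differs from $|P|v$ by an amount bounded independently of $v$. So $H$ is flexible.

The group $\Z\times H$ maps onto $(\Z/k\Z)\times H$ for every $k$. Our second and third observations finish the proof.

\begin{theorem}
There is a finitely generated group with an abelian subgroup of finite index that has arbitrary odds. One may take $\Z^2\times(\Z^m\rtimes P)$, where $m$ is sufficiently large and $P$ is the group of signed $m\times m$ permutation matrices.
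\end{theorem}

Thus on $\Z^{m+2}$ every game with optimal strategies has a rational value, while on one finite extension of it every number in $[0,1]$ is the value of such a game.

We have not classified all groups. Our $m$ is large, and we do not know whether an irrational value with optimal strategies occurs on the infinite dihedral group $\Z\rtimes\{\pm1\}$ or on the integer Heisenberg group. Among compact groups, Theorems 2 and 3 leave open those with central identity component and infinite commutator subgroup.

\vspace{3mm}
\noindent\textbf{Summary.}
In the multiplication game two players choose elements of a group, and the product determines the outcome. We ask which odds can be guaranteed exactly by strategies that use countably many moves. On an abelian group only rational odds can. On a compact group whose identity component is not central, every finite probability distribution, Benford's included, can be enforced by either player alone for a suitably constructed measurable partition. This gives a complete alternative for compact Lie groups and for compact connected groups. Suitable partitions also exist on nonabelian free groups and on a finite extension of $\Z^d$ for large $d$. The last example rests on a summable multichannel filter that turns bounded integer sequences into any prescribed constant in $[0,1]$.

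\end{document}
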